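\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rsl}{\underline{\rho}^s}
\newcommand{\rsu}{\bar{\rho}^s}
\newcommand{\rhl}{\underline{\rho}^h}
\newcommand{\rhu}{\bar{\rho}^h}
\newcommand{\rl}{\rho^L}
\newcommand{\ru}{\rho^U}
\newcommand{\pl}{\varphi^L}
\newcommand{\pu}{\varphi^U}
\newcommand{\xh}{\hat{x}}
\newcommand{\eh}{\hat{e}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\sign}{\mathrm{sign}}

\title{\LARGE\bf A Short Proof for Funnel Control\\
Under Hard and Soft Output Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
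\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mehdifar, Bechlioulis and Dimarogonas on funnel control of uncertain Euler-Lagrange systems under hard and soft output constraints. First, their switched funnel planner is rewritten as the gradient flow of a barrier function with a bounded perturbation, into which all switching is absorbed. Next, both stages of their controller are put in the same form. One elementary lemma, used three times, then shows that the outputs stay in the planned funnels and that all closed-loop signals are bounded. The plant needs only continuous coefficients, a positive definite inertia matrix and bounded disturbances. The hard, soft and velocity funnels must have bounded Lipschitz boundaries and uniformly positive widths, and the initial state must lie in the planned and velocity funnels. The dwell-time hypothesis of the original proof is not needed.
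\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A mechanical system is often asked to perform a task accurately and to stay in a safe region, although little is known about its dynamics. Both requirements can be written as time-varying bounds on the outputs. Funnel Control (FC) \cite{irs,bir} and Prescribed Performance Control (PPC) \cite{br08,br14} enforce such bounds by means of feedback laws that grow without limit near the boundary of the admissible region.

When the safety (hard) bounds and the performance (soft) bounds contradict each other, no funnel lies inside both. Mehdifar, Bechlioulis and Dimarogonas \cite{mbd} resolved this with a switched online planner that relaxes the soft bounds, followed by a two-stage PPC law. Their main result \cite[Theorem~1]{mbd} states that the outputs never leave the planned funnels and that every closed-loop signal is bounded. The idea was later adapted to reach-avoid-stay tasks \cite{dj} and, with another control law, to coupled constraints \cite{mbd25}.

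The proof in \cite{mbd}, which is the only proof of that theorem known to us, treats the planner and the controller by different means. The planner is analyzed mode by mode, and then by induction along its switching times, with a dwell-time hypothesis to exclude Zeno behavior. Each controller stage then receives its own ultimate boundedness analysis. General results such as \cite{br14,bir,lanza26} do not replace this argument. They concern other feedback laws and start from a funnel that is already known to be regular, which is one of the things to be proved here.

In this paper we show that the planner and the two controller stages are three instances of the equation
\begin{equation}\label{eq:flow}
\dot\zeta=-A(t)\nabla U(\zeta)+b(t),
\end{equation}
where $U$ is a barrier function, $A$ and $b$ are bounded, and $A$ is uniformly positive definite. The key observation is that the singular term of the planner can be switched off only at times when it is at most $1/\mu$, where $\mu$ is the switching threshold. It may therefore be regarded as permanently on, at the price of a bounded error. The theorem then follows from one estimate for \eqref{eq:flow} and three identities, under the hypotheses used in \cite{mbd} but without the dwell time. The only result we import is the basic existence and uniqueness theorem for Carath\'eodory differential equations.

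Several ingredients are known. The estimate for \eqref{eq:flow} is the classical sublevel set argument \cite[Sec.~4.8]{khalil}; a closely related estimate yields funnel margins in \cite{hr}. A PPC law is written as the gradient of a barrier function in \cite{mlbd}, and FC laws are viewed similarly in \cite{lanza25,lanza26}. Bounding the stages one after another along a maximal solution follows \cite{br14,mbd}, and the use of Carath\'eodory solutions with Lipschitz funnels is customary in FC \cite{irs,lanza26}. What we add is the gradient form of the switched planner, and with it the reduction of the whole theorem to a single lemma.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}

Throughout, $i$ ranges over $\{1,\dots,n\}$, and relations involving time derivatives hold almost everywhere. We write $\B$ for the class of bounded Lipschitz signals on the time interval under consideration. This class is closed under sums, products, $\max$ and $\min$. Also, $\Phi(\zeta)\in\B$ whenever $\zeta\in\B$ stays in a compact subset of an open set on which $\Phi$ is $C^1$.

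The plant is the Euler-Lagrange system
\begin{equation}\label{eq:plant}
\begin{cases}
\dot x=v,\\
M(x)\dot v+C(x,v)v+g(x)+D(x)v=u+d(t),
\end{cases}
\end{equation}
with output $x\in\R^n$ and input $u\in\R^n$. The controller has no knowledge of $M,C,g,D$ or $d$.

\begin{property}\label{prop:plant}
The maps $M,C,g,D$ are continuous, each $M(x)$ is symmetric positive definite, and $d$ is bounded and measurable.
\end{property}

The hard constraints are $\rhl_i(t)<x_i<\rhu_i(t)$, and the soft constraints are $\rsl_i(t)<x_i<\rsu_i(t)$.

\begin{assumption}\label{as:bounds}
On $[0,\infty)$ we have $\rhl_i,\rhu_i,\rsl_i,\rsu_i\in\B$, as well as $\inf_t(\rhu_i-\rhl_i)>0$ and $\inf_t(\rsu_i-\rsl_i)>0$.
\end{assumption}

\begin{assumption}\label{as:init}
$\rhl_i(0)<x_i(0)<\rhu_i(0)$.
\end{assumption}

These conditions include the setting of \cite{mbd}, where $d$ is piecewise continuous and the constraint functions are bounded and $C^1$ with bounded derivatives. Assumption~\ref{as:init} is the weaker of the two initial conditions considered there (see the Appendix).

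\textbf{Problem:} Prove that the planner and the controller of \cite{mbd}, both recalled below, keep every $x_i$ inside its planned funnel for all $t\ge0$, with all closed-loop signals bounded.

A \emph{solution} of $\dot q=h(t,q)$ on a domain $\F$ is a locally absolutely continuous function, with graph in $\F$, that satisfies the equation almost everywhere. We use the following standard result.

\textit{Carath\'eodory's theorem} \cite[Sec.~I.5]{hale}. Let $\F$ be relatively open in $[0,\infty)\times\R^m$. Let $h:\F\to\R^m$ be measurable in $t$, continuous in $q$ and bounded on compact sets. Then a forward solution starts from each $(t_0,q_0)\in\F$, and each such solution extends to a maximal one, defined on an interval $[t_0,\tau)$. The maximal solution is unique if $h$ is Lipschitz in $q$ on each compact subset of $\F$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
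\section{Main Results}

We first prove the estimate for \eqref{eq:flow}. We then apply it to the planner, and finally to the two stages of the controller.

\subsection{Perturbed Gradient Flows}

Let $\Omega\subset\R^m$ be open. We call $U\in C^1(\Omega)$ a \emph{barrier} if all sublevel sets of $U$ and of $\|\nabla U\|$ are compact. With $k_c>0$ and $T(s)\coloneqq\ln\frac{1+s}{1-s}$, the two barriers we need are
\begin{align*}
W(z)&\coloneqq\tfrac12k_cz^2-\ln z &&\text{on }(0,\infty),\\
V(\zeta)&\coloneqq\tfrac12\textstyle\sum_i T(\zeta_i)^2 &&\text{on }(-1,1)^n.
\end{align*}
Indeed, $W$ and $|W'|=|k_cz-1/z|$ tend to infinity as $z\to0$ or $z\to\infty$. Likewise, $V$ and $|\partial_iV|=2|T(\zeta_i)|/(1-\zeta_i^2)$ tend to infinity as $|\zeta_i|\to1$.

\begin{lemma}\label{lem:flow}
Let $U$ be a barrier on $\Omega$ and $0<\tau\le\infty$. Let $\zeta:[0,\tau)\to\Omega$ be locally absolutely continuous and satisfy \eqref{eq:flow}, where $A,b$ are essentially bounded and $A(t)\succeq aI$ for a constant $a>0$. Then $\zeta$ stays in a compact subset of $\Omega$, and $\zeta\in\B$.
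\end{lemma}

\begin{proof}
Let $\|b\|\le\beta$, and let $\ell$ be the maximum of $U$ on the compact set $\{\|\nabla U\|\le\beta/a\}\cup\{\zeta(0)\}$. Whenever $U(\zeta)>\ell$ we have $\|\nabla U(\zeta)\|>\beta/a$, and hence
\[
\tfrac{d}{dt}U(\zeta)\le-a\|\nabla U(\zeta)\|^2+\beta\|\nabla U(\zeta)\|\le0 .
\]
Since $U(\zeta(0))\le\ell$, it follows that $\zeta$ never leaves the compact set $\{U\le\ell\}$. On this set $\nabla U$ is bounded, so $\dot\zeta$ is bounded by \eqref{eq:flow}.
\end{proof}

\subsection{Online Funnel Planning in Gradient Form}

The planned funnel of \cite{mbd} has the boundaries
\begin{equation}\label{eq:funnel}
\begin{aligned}
\rl_i&\coloneqq\max\{\rsl_i-\pl_i,\ \rhl_i\},\\
\ru_i&\coloneqq\min\{\rsu_i+\pu_i,\ \rhu_i\}.
\end{aligned}
\end{equation}
Put $\eta^L_i\coloneqq\rhu_i-\rsl_i$ and $\eta^U_i\coloneqq\rsu_i-\rhl_i$, and let $z_i^\star\coloneqq\eta_i^\star+\varphi_i^\star$ for $\star\in\{L,U\}$. Given $\mu,k_c>0$, the modification signals obey
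\begin{equation}\label{eq:planner}
\dot\varphi_i^\star=\frac{\sigma_i^\star}{z_i^\star}-k_c\varphi_i^\star,\qquad
\sigma_i^\star\coloneqq\frac{1-\sign(\eta_i^\star-\mu)}{2},
\end{equation}
where $\sign(0)$ may be any fixed number in $[-1,1]$. We allow any initial values with
\begin{equation}\label{eq:init}
\begin{gathered}
\pl_i(0)\ge0,\qquad\pu_i(0)\ge0,\\
\rsl_i(0)-\pl_i(0)<x_i(0)<\rsu_i(0)+\pu_i(0).
\end{gathered}
\end{equation}
Both initializations in \cite{mbd} are of this kind (see the Appendix). Directly from \eqref{eq:funnel}, the width of the funnel is
\begin{multline}\label{eq:width}
\ru_i-\rl_i=\min\{z^L_i,\ z^U_i,\ \rhu_i-\rhl_i,\\
\rsu_i-\rsl_i+\pl_i+\pu_i\}.
\end{multline}

\begin{lemma}\label{lem:planner}
Let Assumption~\ref{as:bounds} hold, and let the $\varphi_i^\star$ solve \eqref{eq:planner} on $[0,\tau)$, $\tau\le\infty$, with $\varphi_i^\star(0)\ge0$ and $z_i^\star>0$. Then, on $[0,\tau)$, we have $\varphi_i^\star,\rl_i,\ru_i\in\B$ and $\inf_t(\ru_i-\rl_i)>0$.
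\end{lemma}

\begin{proof}
Drop the indices $i$ and $\star$. From $\dot\varphi\ge-k_c\varphi$ we get $\varphi\ge0$, that is, $z\ge\eta$. In terms of $z$, equation \eqref{eq:planner} reads
\begin{equation}\label{eq:flow0}
\dot z=-W'(z)+\Big(\dot\eta+k_c\eta-\frac{1-\sigma}{z}\Big).
\end{equation}
If $\sigma\ne1$, then $z\ge\eta\ge\mu$. Thus $0\le(1-\sigma)/z\le1/\mu$ at all times, and the term in parentheses is bounded. By Lemma~\ref{lem:flow}, $z\in\B$ and $\inf_t z>0$. Hence $\varphi=z-\eta\in\B$, and \eqref{eq:funnel} gives $\rl_i,\ru_i\in\B$. Finally, each of the four entries in \eqref{eq:width} has a positive infimum, the last two by Assumption~\ref{as:bounds} and $\varphi\ge0$.
\end{proof}

\subsection{The Funnel-Based Controller in Gradient Form}

Collect the centers and half-widths of the planned funnels in $c\coloneqq\frac12\col(\ru_i+\rl_i)$ and $R\coloneqq\frac12\diag(\ru_i-\rl_i)$. Collect the performance functions of the velocity errors in $\Gamma\coloneqq\diag(\gamma^v_i)$. For gains $k_x,k_v>0$, the controller is
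\begin{subequations}\label{eq:control}
\begin{align}
\xh&\coloneqq R^{-1}(x-c), & v_d&\coloneqq-k_xR^{-1}\nabla V(\xh),\label{eq:vd}\\
\eh&\coloneqq\Gamma^{-1}(v-v_d), & u&\coloneqq-k_v\Gamma^{-1}\nabla V(\eh).\label{eq:u}
\end{align}
\end{subequations}
This is exactly the law $v_d=-k_x\xi_x\varepsilon_x$, $u=-k_v\xi_v\varepsilon_v$ of \cite{mbd}. Indeed, since $T'(s)=2/(1-s^2)$, the signals defined there are
\begin{align*}
\varepsilon_x&=\col(T(\xh_i)), & \xi_x&=R^{-1}\diag(T'(\xh_i)),\\
\varepsilon_v&=\col(T(\eh_i)), & \xi_v&=\Gamma^{-1}\diag(T'(\eh_i)).
\end{align*}
With $e_v\coloneqq v-v_d$, the performance functions are chosen so that
\begin{equation}\label{eq:gamma}
\gamma^v_i\in\B,\qquad\inf_{t\ge0}\gamma^v_i(t)>0,\qquad|e_{v_i}(0)|<\gamma^v_i(0).
\end{equation}

\begin{remark}
Condition \eqref{eq:gamma} spells out what a performance function is required to satisfy in \cite{mbd}. The proof there uses the initial inequality and the boundedness of $\gamma^v_i$ and $\dot\gamma^v_i$. Its conclusion that $\xi_v$ is bounded requires $\inf_t\gamma_i^v>0$, because $\xi_v\succeq2\Gamma^{-1}$. The exponential functions proposed in \cite{mbd} satisfy \eqref{eq:gamma}.
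\end{remark}

The closed loop \eqref{eq:plant}, \eqref{eq:planner}, \eqref{eq:control} has the state $q\coloneqq(x,v,\pl,\pu)\in\R^{4n}$. Its domain is the set
\[
\F\coloneqq\{(t,q):t\ge0,\ \rl_i<x_i<\ru_i,\ |e_{v_i}|<\gamma_i^v\ \ \forall i\},
\]
which is relatively open in $[0,\infty)\times\R^{4n}$. On $\F$ we have $\xh,\eh\in(-1,1)^n$ and, by \eqref{eq:width}, $z_i^\star>0$. Thus the controller and the planner are both well defined there.

\subsection{Stability Analysis}

The next statement contains \cite[Theorem~1]{mbd}, including its version with relaxed initial conditions.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:plant} with Property~\ref{prop:plant}, under Assumptions~\ref{as:bounds} and~\ref{as:init}. Apply the planner \eqref{eq:funnel}--\eqref{eq:init} and the controller \eqref{eq:control}--\eqref{eq:gamma} with any $\mu,k_c,k_x,k_v>0$. Then the closed loop has a maximal solution, and every maximal solution is defined on $[0,\infty)$ and satisfies
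\begin{equation}\label{eq:goal}
\rhl_i(t)\le\rl_i(t)<x_i(t)<\ru_i(t)\le\rhu_i(t),\quad\forall t\ge0 .
\end{equation}
Along it, $\inf_t(\ru_i-\rl_i)>0$, and all the signals $x$, $v$, $\varphi_i^\star$, $\rl_i$, $\ru_i$, $\xh$, $\varepsilon_x$, $\xi_x$, $v_d$, $e_v$, $\eh$, $\varepsilon_v$, $\xi_v$, $u$ are bounded and Lipschitz. If $M,C,g,D$ are locally Lipschitz, the maximal solution is unique.
\end{theorem}

\begin{proof}
\textbf{\textit{Phase I (existence).}} On $\F$, the right-hand side of the closed loop is measurable in $t$, continuous in $q$ and bounded on compact sets. If $M,C,g,D$ are locally Lipschitz, it is also Lipschitz in $q$ on compact sets. Assumption~\ref{as:init}, \eqref{eq:init} and \eqref{eq:gamma} give $(0,q(0))\in\F$. Carath\'eodory's theorem therefore yields the claims on existence and uniqueness. Fix any maximal solution, defined on $[0,\tau)$.

\textbf{\textit{Phase II (bounds on $[0,\tau)$).}} Since the graph lies in $\F$, the signals $\xh$ and $\eh$ are bounded, and so is $x$, which lies between the hard bounds. Lemma~\ref{lem:planner} gives $c,R,R^{-1}\in\B$, and \eqref{eq:gamma} gives $\Gamma,\Gamma^{-1}\in\B$.

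\textit{Step 1.} Differentiating $x=c+R\xh$ and using $\dot x=v_d+\Gamma\eh$, we obtain
\begin{equation}\label{eq:flow1}
\dot{\xh}=-k_xR^{-2}\nabla V(\xh)+R^{-1}\big(\Gamma\eh-\dot c-\dot R\xh\big).
\end{equation}
The last term is bounded, and $R^{-2}$ is bounded and uniformly positive definite. By Lemma~\ref{lem:flow}, $\xh$ belongs to $\B$ and stays in a compact subset of $(-1,1)^n$. Hence $\varepsilon_x,\xi_x,v_d\in\B$. In particular, $\dot v_d$ and $v=v_d+\Gamma\eh$ are bounded.

\textit{Step 2.} As $x$ and $v$ are bounded, Property~\ref{prop:plant} shows that $M$, $M^{-1}$ and $f\coloneqq M^{-1}(d-Cv-g-Dv)$ are bounded along the solution. Differentiating $v=v_d+\Gamma\eh$ and using $\dot v=M^{-1}u+f$, we obtain
\begin{equation}\label{eq:flow2}
\dot{\eh}=-k_v(\Gamma M\Gamma)^{-1}\nabla V(\eh)+\Gamma^{-1}\big(f-\dot v_d-\dot\Gamma\eh\big).
\end{equation}
The last term is bounded, and $(\Gamma M\Gamma)^{-1}$ is bounded and uniformly positive definite. By Lemma~\ref{lem:flow}, $\eh$ belongs to $\B$ and stays in a compact subset of $(-1,1)^n$. Hence $\varepsilon_v,\xi_v,u\in\B$. The remaining signals $e_v=\Gamma\eh$, $v=v_d+e_v$ and $x=c+R\xh$ are then in $\B$ as well.

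\textbf{\textit{Phase III (continuation).}} Suppose that $\tau<\infty$. Being Lipschitz, $q$ has a limit $q_\tau$ at $\tau$. The inequalities that define $\F$ hold with the margins $R_{ii}(1\pm\xh_i)$ and $\gamma_i^v(1-|\eh_i|)$, which have positive infima by Phase~II. Thus $(\tau,q_\tau)\in\F$, and a solution starting at this point extends $q$, contrary to maximality. So $\tau=\infty$, the bounds of Phase~II hold on $[0,\infty)$, and \eqref{eq:goal} follows from \eqref{eq:funnel} and the definition of $\F$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Identity \eqref{eq:flow0} replaces the two modes, the two initial cases and the induction over switching times in the proof of \cite[Lemma~1]{mbd}. The switching times are never examined, so they are free to accumulate. Identities \eqref{eq:flow1} and \eqref{eq:flow2} replace the two ultimate boundedness analyses and require no estimate beyond the one already used for the planner. Finally, the proof in \cite{mbd} invokes a locally Lipschitz vector field, although the plant is only assumed to be continuous. Here the bounds hold for every maximal solution, so continuity is enough.
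\end{remark}

\begin{remark}[Soft constraints]
By \eqref{eq:funnel} and \eqref{eq:goal}, any violation of a soft bound is smaller than the corresponding $\varphi_i^\star$. As noted in \cite{mbd}, this signal decays like $e^{-k_ct}$ on every interval where $\eta_i^\star>\mu$, because $\sigma_i^\star=0$ there.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

We reproved the main theorem of \cite{mbd}, for the same planner and the same controller and without a dwell time. The closed loop consists of the three perturbed gradient flows \eqref{eq:flow0}, \eqref{eq:flow1} and \eqref{eq:flow2}. Lemma~\ref{lem:flow} makes the state of each flow bounded and Lipschitz and keeps it away from the boundary of its domain, and this in turn bounds the perturbation in the next flow.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
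\appendix[The Two Initializations of the Planner]

We check that both settings of \cite{mbd} satisfy Assumption~\ref{as:init} and \eqref{eq:init}.

Under \cite[Assumption~3]{mbd}, $x_i(0)$ meets the hard and the soft constraints, and the planner starts from $\pl_i(0)=\pu_i(0)=0$. Both conditions are then immediate.

The relaxed condition \cite[Assumption~4]{mbd} is our Assumption~\ref{as:init}. In that setting $\pl_i(0)=0$ if $x_i(0)>\rsl_i(0)$, and otherwise $\pl_i(0)=\rsl_i(0)-x_i(0)+\varsigma_i^L$ with $\varsigma_i^L>0$. Either way, $\pl_i(0)\ge0$ and $\rsl_i(0)-\pl_i(0)<x_i(0)$. Symmetrically, $\pu_i(0)=0$ if $x_i(0)<\rsu_i(0)$, and otherwise $\pu_i(0)=x_i(0)-\rsu_i(0)+\varsigma_i^U$ with $\varsigma_i^U>0$. This gives the other half of \eqref{eq:init}.

\end{document}
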